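# Exact $L_1$ minimax constants for density estimators and generalized kernel estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $s\ge1$ be an integer and $1\le p\le\infty$. We prove that the minimax expected $L_1$ error over the densities on $(0,1)$ with $\|f^{(s)}\|_p\le L$ is asymptotic to $\kappa_{s,p}L^{1/(2s+1)}n^{-s/(2s+1)}$. The constant is characterized by a white noise problem, and is not obtained in closed form. The same constant gives the local minimax risk of weighted classes around a smooth univariate density, under integrability conditions. The dependence on the density has the form of the functional $B(f)$ known from the standard kernel, the gamma kernel and the smoothed histogram. One estimator, depending only on the interval, attains all these risks. For $p=1$ and the unweighted class on $(0,1)$, we also determine the exact constant of the best generalized kernel estimate, and prove that it is strictly larger.

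**Key words and phrases:** Exact minimax constant, Adaptive estimation, Generalized kernel, Gamma kernel, $L_1$ error.

**MSC 2020:** Primary 62G07; secondary 62G20, 62C20.

## 1 Introduction

Devroye and Penrod (1984) bounded the asymptotic $L_1$ error of the optimally tuned standard kernel estimator, at a smooth compactly supported density, between two multiples of $(\int\sqrt f)^{4/5}(\int|f''|)^{1/5}n^{-2/5}$. Bouezmarni, Mesfioui and Rolin (2003) did the same for the gamma kernel of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980). Their constants are $1.028\ldots$ and $1.376\ldots$, and their functional is

$$B_M(f)=\left(\int_0^M\sqrt{\frac{f(x)}{2\sqrt{\pi x}}}\,dx\right)^{4/5}\left(\int_0^M\Big|af'(x)+\frac x2f''(x)\Big|\,dx\right)^{1/5},\tag{1}$$

with $a=1$ and $a=1/2$ respectively. They also gave formulas of this type for generalized kernel estimates. Such results describe particular estimators. They do not say whether the functional belongs to the estimation problem itself, what the best constant in front of it is, or whether some kernel reaches that constant.

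The minimax $L_1$ risk has long been known up to constant factors; see Bretagnolle and Huber (1979), Devroye and Györfi (1985) and Birgé (1986). The minimax theory of asymmetric kernels also concerns rates (Bertin and Klutchnikoff (2011), Bertin et al. (2023), Ouimet (2026)). Exact constants are known for quadratic loss on ellipsoids (Pinsker (1980), Efroimovich and Pinsker (1982)), with adaptive and local versions due to Efroimovich (1985) and Golubev (1991). They are also known for the uniform loss (Donoho (1994), Korostelev and Nussbaum (1999)) and for analytic functions (Guerre and Tsybakov (1998)). In these cases linear methods are asymptotically optimal. For quadratic loss on balls defined by wavelet coefficients, Donoho and Johnstone (1998) characterized the exact risk by a Bayes problem, and Zhang (2005) attained it adaptively.

For density estimation in $L_1$ under finite smoothness, we know of no published proof that the normalized minimax risk even converges. The data-driven methods either tune a given kernel at a fixed smooth density (Hall and Wand (1988)) or have guarantees that lose a constant factor (Devroye and Lugosi (2001)).

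This paper answers the three questions in dimension one, for integer smoothness. Functionals such as (1) give the exact local minimax risk, up to a constant that depends neither on the density nor on the weight. A single estimator attains this risk without knowing the class. When the class on $(0,1)$ is defined by $\int|f^{(s)}|\le L$, no generalized kernel estimate attains the minimax constant, even with a signed kernel.

Several ideas are borrowed. Obtaining an exact formula from scaling and subdivision follows Zador (1982). The cut-off argument of Lemma 3.4 is modelled on homogenization theory; see Dal Maso and Modica (1986). Lemma 3.2 is a version of the discovery of Lepski, Nemirovski and Spokoiny (1999) that an $L_1$ norm is slightly easier to estimate than the function itself.

Section 2 defines the functional and the constant. Section 3 constructs the estimator and proves the matching lower bound. Section 4 treats generalized kernel estimates and returns to (1).

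## 2 The functional $B(f)$ and the constant $\kappa$

Let $X_1,\dots,X_n$ be a sample from a density $f$ on a known open interval $I$, bounded or not. Put

$$\gamma=\frac1{2s+1},\qquad h=n^{-\gamma},\qquad r_n=r_n(s)=h^s=(nh)^{-1/2}.$$

We write $\|\cdot\|_{p,J}$ for the norm of $L_p(J)$. We omit $p$ when $p=1$, and $J$ when it is the whole domain. The risk is $R_n(\hat f,f)=\mathbb E\|\hat f-f\|$. Estimators may be randomized; by Jensen's inequality, averaging out the randomization does not increase the risk.

Let $\mathcal W_s(J)$ be the set of functions on $J$ whose derivative of order $s-1$ is locally absolutely continuous and whose derivative of order $s$ is integrable. Let $\mathcal G_s(Q)$ be the set of densities $f\in\mathcal W_s(I)$ with $\|f^{(s)}\|\le Q$. A class $\mathcal F$ is *regular* if it lies in some $\mathcal G_s(Q)$ and

$$\lim_{R\to\infty}\ \sup_{f\in\mathcal F}\int_{|x|>R}\sqrt f=0 .$$

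The last condition is void when $I$ is bounded.

Consider an operator $\mathcal Dg=wg^{(s)}+\sum_{i<s}c_ig^{(i)}$, whose coefficients are continuous on $I$, with $w>0$. Define

$$A(f)=\big\|(f^s/w)^\gamma\big\|_q,\quad \frac1q=1-\frac\gamma p,\qquad B(f)=A(f)\,\|\mathcal Df\|_p^\gamma.\tag{2}$$

For $s=2$, $p=1$, $I=(0,M)$ and $\mathcal Df=af'+xf''/2$, this gives $B=(8\pi)^{1/5}B_M$.

The constant comes from the white noise model

$$dY(u)=\theta(u)\,du+\sigma\,dW(u),\qquad 0\le u\le T,\quad \theta\in\mathcal W_s(0,T).$$

The law of $Y$ is denoted by $P_\theta$, and an estimator $\delta(Y)\in L_1(0,T)$ is called a *rule*. For $p<\infty$ let

$$H_p(y)=1-\frac\gamma p+\frac\gamma p|y|^p .$$

Let $H_\infty(y)$ be $1$ for $|y|\le1$ and $+\infty$ otherwise. These functions are convex, are nondecreasing in $p$, and satisfy

$$H_p(y)\ge|y|^\gamma,\qquad H_p(y)\ge\gamma(1+|y|).\tag{3}$$

With $\sigma=1$, define

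$$\kappa_{s,p}(T)=\inf_\delta\sup_\theta\frac{\mathbb E_\theta\|\delta-\theta\|}{\int_0^TH_p(\theta^{(s)})},\qquad \kappa_{s,p}=\inf_{T>0}\kappa_{s,p}(T),\tag{4}$$

where $\theta$ ranges over the functions with a finite denominator. We write $\kappa$ and $H$ when $s$ and $p$ are fixed.

### 2.1 Preliminaries

The letter $C$ denotes constants that do not depend on $n$, $f$ or $\theta$. Given a partition into intervals, called cells, let $\Pi$ be the orthogonal projection on the functions that are polynomials of degree less than $s$ on each cell. For a measure or a path $Y$, put $\Pi Y=\sum_e(\int e\,dY)e$, where $e$ runs over orthonormal bases of the polynomials on the cells. On a cell $c$ of length $\eta$, Taylor's formula and the equivalence of norms on polynomials give, for $i<s$,

$$\|(\theta-\Pi\theta)^{(i)}\|_{\infty,c}\le C\eta^{s-1-i}\|\theta^{(s)}\|_c,\qquad\|(\Pi\theta)^{(i)}\|_{\infty,c}\le C\eta^{-1-i}\|\theta\|_c.\tag{5}$$

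In particular, the derivatives of order less than $s$ are uniformly bounded on $\mathcal G_s(Q)$.

Put $V(\theta)=\|\theta^{(s)}\|$. With cells of length $\eta$, the rule $\Pi Y$ has integrated bias at most $C\eta^sV(\theta)$ and pointwise variance at most $C\sigma^2/\eta$. By (3), $\kappa<\infty$.

We shall often use the change of scale

$$\theta(u)=a\,\vartheta(u/b),\qquad a=\sigma^{1-\gamma}\Lambda^\gamma,\quad b=(\sigma/\Lambda)^{2\gamma}.\tag{6}$$

It turns noise level $1$ for $\vartheta$ into noise level $\sigma$ for $\theta$. It multiplies the $s$th derivative by $\Lambda$ and the loss per unit length by $a$. We shall also use the following bounds for the total variation norm:

$$|\mathbb E_P\ell-\mathbb E_{P'}\ell|\le(\mathbb E_P\ell^2+\mathbb E_{P'}\ell^2)^{1/2}\|P-P'\|^{1/2},\qquad\|P_\theta-P_\vartheta\|\le\|\theta-\vartheta\|_2/\sigma.\tag{7}$$

**Lemma 2.1** *Cut an interval $U\subset I$ into cells of lengths between $h/j$ and $2h/j$. Let $\tilde f_{s,j}=\Pi\mu_n$, where $\mu_n$ is the empirical measure. For every density $f\in\mathcal W_s(I)$,*

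$$r_n^{-1}\mathbb E\|\tilde f_{s,j}-f\|_U\le C\Big\{j^{-s}\|f^{(s)}\|_U+j^{1/2}\int_U\sqrt f\Big\},$$

*where $C$ depends only on $s$.*

**Proof.** On a cell $c$ of length $\eta$, let $m=\int_cf$ and $d=\|f-\Pi f\|_{\infty,c}$. The integrated bias is at most $\eta d\le C\eta^s\|f^{(s)}\|_c$. The expected integrated stochastic error is at most $C\min(m,\sqrt{m/n})$. If $m\le\eta d$, it is absorbed by the first term. Otherwise (5) gives $f\le Cm/\eta$ on $c$, so that $\sqrt m\le C\eta^{-1/2}\int_c\sqrt f$. Sum over the cells. ∎

**Lemma 2.2** *Given $T$, $\sigma$, a rule $\delta$ and $\varepsilon>0$, there are a projection $\Pi$, a number $D$ and a rule $\delta'$ such that, for all $\theta$ and all paths $y$,*

$$\|\delta'(y)-\theta\|\le D+\varepsilon V(\theta)+\|\Pi y-\Pi\theta\|,\tag{8}$$

$$\mathbb E_\theta\|\delta'-\theta\|\le\mathbb E_\theta\|\delta-\theta\|+2\varepsilon\{V(\theta)+T\}.\tag{9}$$

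**Proof.** Choose $\Pi$ with integrated bias at most $\varepsilon V(\theta)$. Let $\delta'=\delta$ if $\|\delta-\Pi Y\|\le D$, and $\delta'=\Pi Y$ otherwise. This gives (8). The replacement can increase the loss only if $\|\Pi Y-\theta\|>D/2$. With $\xi=\sigma\|\Pi W\|$, the increase is therefore at most $2\varepsilon V(\theta)+2\xi1\{\xi>D/4\}$. Take $D$ large. ∎

**Lemma 2.3** *If $1<p<\infty$ and $k>\kappa_{s,p}$, then $\kappa_{s,p'}<k$ for all $p'<p$ close enough to $p$.*

**Proof.** Let $\kappa_{s,p}<k_1<k_2<k$. By (3) and Lemma 2.2, some rule has risk $r(\theta)\le k_1\int H_p(\theta^{(s)})$ and satisfies (8) with $\varepsilon<\gamma k_1$. If the claim fails, there are $1<p_j\uparrow p$ and $\theta_j$ with

$$k_2\int H_{p_j}(\theta_j^{(s)})<r(\theta_j)\le C+\varepsilon V(\theta_j).$$

By (3), $V(\theta_j)$ and these integrals are bounded. Along a subsequence, $\theta_j^{(s)}$ converges weakly in $L_{p_1}$ to some $y$. Weak lower semicontinuity and monotone convergence give $\liminf\int H_{p_j}(\theta_j^{(s)})\ge\int H_p(y)>0$.

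Let $\vartheta_j^{(s)}=y$, and give $\vartheta_j$ the same derivatives of order less than $s$ at $0$ as $\theta_j$. Then $\|\theta_j-\vartheta_j\|_2\to0$, so $r(\theta_j)-r(\vartheta_j)\to0$ by (7) and (8). Since $r(\vartheta_j)\le k_1\int H_p(y)$, this is a contradiction. ∎

## 3 The exact $L_1$ risk and an adaptive estimator

**Theorem 3.1** *There is a sequence of nonnegative estimators $f_n^*$, depending only on $I$, with the following property. Let $s,p,\mathcal D$ be as in Section 2 and let $f_0\in C^s(I)$. Let $\mathcal F$ be a regular class on which $A(f)$ is finite and $\|\mathcal D(f-f_0)\|_p$ is bounded. Then, uniformly in $f\in\mathcal F$,*

$$r_n^{-1}R_n(f_n^*,f)\le\kappa_{s,p}\,A(f)\,\|\mathcal D(f-f_0)\|_p^\gamma+o(1).\tag{10}$$

*In particular, for $f_0=0$ the bound is $\kappa_{s,p}B(f)+o(1)$.*

The proof requires three lemmas. The first transfers white noise rules to samples. A *profile* of order $s$ and level $v$ is a function

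$$F(y)=k\,(v^s\Lambda)^\gamma H_p\Big(\frac{y-t}\Lambda\Big),\qquad k>\kappa_{s,p},\quad v,\Lambda>0,\quad t\in\mathbb R .$$

**Lemma 3.1** *For every such profile and every compact interval $J\subset I$, there are estimators $g_n$ with the following property. For each $Q$ and all large $n$,*

$$\mathbb E\|g_n-f\|_J\le r_n\int_JF(f^{(s)})$$

*for all $f\in\mathcal G_s(Q)$ with $f\le v$ on $J$.*

**Proof.** Use (4) and (6), after subtracting the known function $tu^s/s!$. This gives $\sigma^2>v$, $T$, and a rule at noise level $\sigma$ with risk at most $\int_0^TF_0(\theta^{(s)})$, where $F_0=c_0F$ and $c_0<1$. By (3), there is $\varepsilon>0$ with $F_0(y)+4\varepsilon(1+|y|)\le F(y)$. Take $\delta'$, $\Pi$ and $D$ from Lemma 2.2.

Consider a block $[x_0,x_0+Th]\subset J$ and put $\theta(u)=f(x_0+hu)/r_n$. Then $\theta^{(s)}(u)=f^{(s)}(x_0+hu)$. Let $Y_n$ be the measure giving mass $r_n$ to each point $(X_i-x_0)/h$ in $[0,T]$. Its mean is $\theta(u)\,du$, and for bounded $e,e'$,

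$$\operatorname{Cov}\Big(\int e\,dY_n,\int e'\,dY_n\Big)=\int_0^Te(u)e'(u)f(x_0+hu)\,du+O(h).$$

Let $\hat v=\min\{v,\mu_n(\text{block})/(Th)\}$. Let $\Pi'$ correspond to a refinement, of mesh $\eta'$, of the partition of $\Pi$. With an independent Brownian motion $W'$, set

$$dY^*=\big\{\Pi'Y_n+(\sqrt{\sigma^2-\hat v}-\sigma)\Pi'W'\big\}du+\sigma\,dW',$$

and estimate $\theta$ by $\delta'(Y^*)$.

We have $\mathbb E\|\Pi Y^*-\Pi\theta\|^2\le C_1^2$, with $C_1$ independent of $\Pi'$. Put $V_0=(D+C_1)/\varepsilon$. If $V(\theta)>V_0$, then (8) bounds the risk by $2\varepsilon V(\theta)$.

Suppose that $V(\theta)\le V_0$. The oscillation of $f$ on the block is then $O(h)$: it is at most $hV_0$ if $s=1$, and $f'$ is bounded if $s\ge2$. From any sequence of such densities and blocks, extract a subsequence along which $f(x_0)\to v_0\le v$. Then $\hat v\to v_0$ in probability. By Lindeberg's theorem, the coordinates of $\Pi'Y_n-\Pi'\theta$ converge to independent $N(0,v_0)$ variables. Now $\Pi'Y^*-\Pi'\theta$ is distributed as

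$$\big\{\Pi'Y_n-\Pi'\theta+\sqrt{v-\hat v}\,Z_1\big\}+\sqrt{\sigma^2-v}\,Z_2,$$

with independent standard normal vectors $Z_1,Z_2$. The term in braces converges weakly to $N(0,v\,\mathrm{Id})$. By Scheffé's lemma, the sum converges to $N(0,\sigma^2\mathrm{Id})$ in total variation. The remaining component of $Y^*$ is independent of this vector and has exactly the Gaussian law required. Hence the distance between the law of $Y^*$ and $P_{\Pi'\theta}$ tends to zero uniformly.

Moreover, $\|\theta-\Pi'\theta\|_2\le C\eta'^{\,s-1/2}V_0$ by (5). By (8), the second moments of the loss under $Y^*$ and under $P_\theta$ are bounded independently of $\eta'$. Choose $\eta'$ small, and then $n$ large. By (7) and (9), in both cases,

$$\mathbb E\|\delta'(Y^*)-\theta\|\le\int_0^TF_0(\theta^{(s)})+3\varepsilon\{V(\theta)+T\}.$$

Cut $J$ into such blocks and one remainder of length between $Th$ and $2Th$. On the remainder, Lemma 2.1 with a large fixed $j$ gives a risk of at most $r_n\{\varepsilon\|f^{(s)}\|_J+O(h)\}$. The block losses are multiplied by $r_nh$ in the original scale. Summing proves the lemma. ∎

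The second lemma estimates the loss of an arbitrary candidate.

**Lemma 3.2** *Fix $s$, a compact interval $J\subset I$, and $Q,\alpha,\varepsilon>0$. Observe a Poisson process of intensity $\alpha nf$, where $f\in\mathcal W_s(J)$, $f\le Q$ on $J$ and $\|f^{(s)}\|_J\le Q$. For each $g\in L_1(J)$ there is a statistic $\hat\ell_s(g)$ such that, for $n\ge n_0$,*

$$\big|\mathbb E\hat\ell_s(g)-\|g-f\|_J\big|\le\varepsilon(r_n+\|g-f\|_J),\qquad\operatorname{Var}\hat\ell_s(g)\le C/n .$$

*The constants $n_0$ and $C$ do not depend on $f$ or $g$.*

**Proof.** Let $\varepsilon'>0$. Cut $J$ into $N$ equal cells of length between $\eta h/2$ and $\eta h$, with $\eta$ so small that $\|f-\Pi f\|_J\le\varepsilon'r_n$. On a cell $c$, let $e=(e_1,\dots,e_s)$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform probability on $c$. Put

$$b_c=\frac1{r_n|c|}\int_cge,\qquad\beta_c=\frac1{r_n|c|}\int_cfe-b_c,\qquad\varphi_c(\beta)=\frac1{|c|}\int_c\Big|\beta\cdot e+\frac{\Pi g-g}{r_n}\Big|.$$

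The functions $\varphi_c$ are known and $1$-Lipschitz on $\mathbb R^s$, and

$$\|\Pi f-g\|_J=\frac{r_n|J|}N\sum_c\varphi_c(\beta_c),\qquad\frac{r_n|J|}N\sum_c|\beta_c|\le C\|f-g\|_J.\tag{11}$$

Let $u_c=e1_c/(\alpha nr_n|c|)$. Then $\int|u_c|^2\alpha nf\le\tau^2:=2sQ/(\alpha\eta)$. With $X$ running over the Poisson points, define

$$\hat\beta_c=\sum_Xu_c(X)-b_c,\qquad Z_c(\xi)=\exp(-\mathrm i\xi\cdot b_c)\prod_X\{1+\mathrm i\xi\cdot u_c(X)\}.$$

We have $\mathbb E|\hat\beta_c-\beta_c|^2\le\tau^2$. The identity $\mathbb E\prod_X\{1+u(X)\}=\exp\int u\,\alpha nf$ gives

$$\mathbb EZ_c(\xi)=\exp(\mathrm i\xi\cdot\beta_c),\qquad\mathbb E|Z_c(\xi)|^2\le\exp(\tau^2|\xi|^2).$$

For large $R$, write $\varphi_c=\varphi_{c,1}+\varphi_{c,2}$, where

$$\varphi_{c,1}(\beta)=\{\varphi_c(\beta)-\varphi_c(0)\}\min\{1,(2-|\beta|/R)_+\}.$$

The function $\varphi_{c,2}$ is $4$-Lipschitz and is constant on $\{|\beta|\le R\}$. Therefore

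$$|\varphi_{c,2}(\hat\beta_c)-\varphi_{c,2}(\beta_c)|\le4|\hat\beta_c-\beta_c|\,\frac{|\beta_c|+|\hat\beta_c-\beta_c|}R .$$

So $\varphi_{c,2}(\hat\beta_c)$ has bias at most $4(\tau|\beta_c|+\tau^2)/R$. Its variance is at most $16\tau^2$.

The function $\varphi_{c,1}$ is $3$-Lipschitz and vanishes for $|\beta|\ge2R$. Convolve it with a fixed probability density whose Fourier transform has compact support and whose first absolute moment is at most $\varepsilon'$. The result is within $3\varepsilon'$ of $\varphi_{c,1}$. It has the form $\int a_c(\xi)\exp(\mathrm i\xi\cdot\beta)\,d\xi$, where the size and the support of $a_c$ are bounded uniformly in $c,g,n$. Thus $\operatorname{Re}\int a_cZ_c$ estimates $\varphi_{c,1}(\beta_c)$ with bias at most $3\varepsilon'$ and bounded variance.

Insert these estimates in (11) to define $\hat\ell_s(g)$, which is continuous in $g$. The cells are independent, so its variance is $O(r_n^2/N)=O(1/n)$. The bias bound follows from (11) on taking $\varepsilon'$ small and then $R$ large. ∎

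The third lemma selects a candidate with a factor close to one, for several orders at once.

**Lemma 3.3** *Fix a compact interval $J\subset I$, integers $m,N$, and $\alpha,\varepsilon>0$. Given $g_1,\dots,g_N\in L_1(J)$ and a Poisson process of intensity $\alpha nf$, one can select $\hat g$ among the $g_i$ so that*

$$\mathbb E\|\hat g-f\|_J\le(1+\varepsilon)\min_i\|g_i-f\|_J+\varepsilon r_n(s)$$

*for all $s\le m$, all $f\in\mathcal G_s(m)$ and all $n\ge n_0$, where $n_0$ does not depend on the $g_i$.*

**Proof.** By (5), there is $Q$ such that $f\le Q$ and $\|f^{(s')}\|_J\le Q$ whenever $1\le s'\le s\le m$ and $f\in\mathcal G_s(m)$. Take the statistics $\hat\ell_1,\dots,\hat\ell_m$ of Lemma 3.2 with this $Q$ and accuracy $\varepsilon'$.

Start from $i=1$ and let $s'=m,m-1,\dots,1$. At step $s'$, let $i'$ minimize $\hat\ell_{s'}(g_{i'})$, and replace $i$ by $i'$ if

$$\hat\ell_{s'}(g_{i'})+2\varepsilon'r_n(s')<\hat\ell_{s'}(g_i).$$

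Suppose that $f\in\mathcal G_s(m)$, and put $\ell_i=\|g_i-f\|_J$. Let $\Delta$ be the largest deviation of $\hat\ell_{s'}(g_i)$ from its mean, over all $i$ and all $s'\le s$. Then $\mathbb E\Delta=O(n^{-1/2})=o(r_n(s))$. Whatever happened before, the index held after step $s$ satisfies

$$(1-\varepsilon')\ell_i\le(1+\varepsilon')\min_j\ell_j+4\varepsilon'r_n(s)+2\Delta .$$

At each later replacement, the margin $2\varepsilon'r_n(s')$ cancels the two bias terms $\varepsilon'r_n(s')$. Hence $(1-\varepsilon')\ell_{i'}\le(1+\varepsilon')\ell_i+2\Delta$. There are fewer than $m$ later steps, so a small $\varepsilon'$ gives the result. ∎

### 3.1 Proof of Theorem 3.1

*Construction.* Enumerate the profiles of all orders with rational $k,v,\Lambda,t$ and with $p$ rational or infinite. For large $m$, let $\mathcal J_m$ be the set of closed dyadic intervals of length $2^{-m}$ contained in $I\cap[-m,m]$, and let $S_m$ be their union. At stage $m$, reserve $\lfloor n/m\rfloor$ observations for selection and compute all candidates from the others.

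On each $J\in\mathcal J_m$, the candidates are the estimators of Lemma 3.1 for the first $m$ profiles, and the $\tilde f_{s,j}$ with $s,j\le m$. Select one by Lemma 3.3, applied conditionally on the candidates, with $\alpha=1/(2m)$ and $\varepsilon=1/(m|\mathcal J_m|)$. The Poisson process is obtained by using a Poisson number of reserved observations. If there are too few, which has exponentially small probability, return the zero function.

On $I\setminus S_m$, select among the $\tilde f_{s,j}$, $s,j\le m$, by the method of Yatracos (1985). That is, let $\mu'$ be the empirical measure of the reserved sample, and minimize $d(g)=\max_\phi|\int\phi g-\int\phi\,d\mu'|$. Here $\phi$ runs over the signs of differences of two candidates, restricted to $I\setminus S_m$. The selected $\hat g$ satisfies $\|\hat g-g\|\le d(\hat g)+d(g)\le2d(g)$ for every candidate $g$. Its risk on $I\setminus S_m$ is therefore at most three times the best risk, plus $O(n^{-1/2})$.

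Choose $n_m\uparrow\infty$ so that, for $n\ge n_m$, $s\le m$ and $f\in\mathcal G_s(m)$, all these finitely many bounds apply. Require also that the last remainder and the failure probability be below $r_n(s)/m$. For $n_m\le n<n_{m+1}$, let $f_n^*$ be the positive part of the stage $m$ estimator.

Fix $s,Q,j$ and finitely many non-overlapping closed dyadic intervals $J_i\subset I$, with union $S$. Fix also enumerated profiles $F_i$ of order $s$ and levels $v_i$. For large $m$, each $J_i$ is a union of members of $\mathcal J_m$. The bounds of Lemmas 2.1 and 3.1 are additive over intervals. Hence

$$r_n^{-1}R_n(f_n^*,f)\le(1+o(1))\Big\{\sum_i\int_{J_i}F_i(f^{(s)})+Cj^{-s}Q+Cj^{1/2}\int_{I\setminus S}\sqrt f\Big\}+o(1),\tag{12}$$

uniformly over the $f\in\mathcal G_s(Q)$ with $f\le v_i$ on each $J_i$. Here $C$ depends only on $s$.

*Evaluation of the bound.* Let $\varepsilon>0$ and let $k>\kappa_{s,p}$ be rational. If $p$ is rational or infinite, put $p'=p$. Otherwise Lemma 2.3 gives a rational $p'<p$ with $\kappa_{s,p'}<k$. By regularity, we can choose $j$, and then a compact interval $S$ with dyadic endpoints, so that the last two terms in braces sum to at most $\varepsilon$ on $\mathcal F$.

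Write $\mathcal D(f-f_0)=w(f^{(s)}-t_f)$, where $t_f=f_0^{(s)}-\sum_{i<s}(c_i/w)(f-f_0)^{(i)}$. The functions $t_f$ are uniformly bounded on $S$, so the $f^{(s)}$ are bounded in $L_p(S)$. The family $\{t_f\}$ is therefore relatively compact in $L_1(S)$ if $p=1$, by Helly's theorem, and in $C(S)$ if $p>1$, by the Arzelà–Ascoli theorem.

Cut $S$ into dyadic intervals $J_i$ of length $2^{-d}$. Let $t_i$, $v_i$ and $\Lambda_i$ be the smallest multiples of $2^{-d}$ that exceed, respectively,

$$\frac1{|J_i|}\int_{J_i}t_f,\qquad\sup_{J_i}f,\qquad|J_i|^{-1/p}\|f^{(s)}-t_i\|_{p,J_i}.$$

For fixed $d$, these take finitely many values as $f$ ranges over $\mathcal F$. So (12) applies uniformly, with the profiles of parameters $(p',k,v_i,\Lambda_i,t_i)$. Let $t,v,\Lambda$ be the corresponding step functions. Since $\int_{J_i}H_{p'}((f^{(s)}-t_i)/\Lambda_i)\le|J_i|$, Hölder's inequality gives

$$\sum_i\int_{J_i}F_i(f^{(s)})\le k\int_S(v^s\Lambda)^\gamma\le k\,\|(v^s/w)^\gamma\|_{q,S}\,\|w\Lambda\|_{p,S}^\gamma.\tag{13}$$

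Let $d\to\infty$. The densities have uniformly bounded variation on $S$, so $\|v-f\|_S\to0$ uniformly. By compactness, $\|t-t_f\|_{p,S}\to0$ uniformly. On $S$, the weight $w$ is uniformly continuous and bounded away from zero. The two norms in (13) are thus bounded, and are at most $A(f)+o(1)$ and $\|\mathcal D(f-f_0)\|_p+o(1)$, uniformly on $\mathcal F$. Letting $k\downarrow\kappa_{s,p}$ and $\varepsilon\downarrow0$ proves (10). ∎

### 3.2 The lower bound

The next theorem shows that (10) cannot be improved, even locally.

**Theorem 3.2** *Let $f\in C^s(I)$ be a density such that $f^{(s)}$ and $\sqrt f$ are integrable and $A(f)$ and $\|\mathcal Df\|_p$ are finite. For $L>0$ and $0<\rho<1$, let*

$$\mathcal N_\rho=\{g\in\mathcal G_s(1/\rho):\ |g-f|\le\rho f,\ \|\mathcal D(g-f)\|_p\le L\}.$$

*Then*

$$\lim_{\rho\to0}\liminf_{n\to\infty}\ \inf_{\hat f}\sup_{g\in\mathcal N_\rho}\frac{R_n(\hat f,g)}{r_n}=\lim_{\rho\to0}\limsup_{n\to\infty}\ \sup_{g\in\mathcal N_\rho}\frac{R_n(f_n^*,g)}{r_n}=\kappa_{s,p}A(f)L^\gamma .$$

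The difficulty is that the functions in (4) are free at the endpoints. Independent copies of an unfavourable prior do not fit together into a smooth function. We show that fixing the endpoints does not change the constant.

The *boundary data* of $\theta$ are its derivatives of orders $0,\dots,s-1$ at $0$ and $T$. A finitely supported prior $\nu$ on $\mathcal W_s(0,T)$ is *pinned* if its atoms have the same boundary data and satisfy $\int H(\theta^{(s)})<\infty$. Let $\mathcal B(\nu)$ be its Bayes risk at noise level $1$, and put

$$\kappa_0=\sup_{T>0}\ \sup_{\nu\text{ pinned}}\frac{\mathcal B(\nu)}{\mathbb E_\nu\int_0^TH(\theta^{(s)})}.\tag{14}$$

**Lemma 3.4** *We have $\kappa_0=\kappa>0$. The supremum (14) is unchanged if the boundary data are required to vanish. If $p<\infty$, then also $\kappa_{s,p}(l^2)\le\kappa+C/l$ for all integers $l\ge4$.*

**Proof.** A two-point prior shows that $\kappa_0>0$.

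*Step 1: concatenation.* Let $\theta_0,\dots,\theta_{N-1}$ be independent with pinned law $\nu$, and fix signs $e_i$. Define $\Theta$ on $[0,NT]$ by zero initial data and $\Theta^{(s)}(iT+u)=e_i\theta_i^{(s)}(u)$. By induction, $\Theta$ equals $e_i\theta_i$ plus a nonrandom polynomial on the $i$th block. Its law is therefore pinned, and the numerator and denominator of (14) are both multiplied by $N$.

Take $N=2^s$ and define the signs by $\sum_ie_iz^i=\prod_{j<s}(1-z^{2^j})$. Then $\sum_ie_iP(i)=0$ for every polynomial $P$ of degree less than $s$. The moments of $\theta_i^{(s)}$ of order less than $s$ are determined by the boundary data. Hence, for $j<s$,

$$\Theta^{(j)}(NT)=\sum_ie_i\int_0^T\frac{((N-i)T-u)^{s-1-j}}{(s-1-j)!}\,\theta_i^{(s)}(u)\,du=0 .$$

This proves the second assertion.

Now take any $N$, and extend $\Theta$ beyond $NT$ by its nonrandom Taylor polynomial of degree $s-1$. Apply a rule with ratio $k$ in (4) on consecutive intervals of length $T'$. This gives $N\mathcal B(\nu)\le k\{N\mathbb E_\nu\int H(\theta^{(s)})+T'\}$. Letting $N\to\infty$ yields $\kappa_0\le\kappa$.

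*Step 2: rules for known boundary data.* We claim that, for each $T$ and each vector $b$ of boundary data, some rule $\delta_b$ satisfies

$$\mathbb E_\theta\|\delta_b-\theta\|\le\kappa_0\int H(\theta^{(s)})\quad\text{for all }\theta\text{ with boundary data }b.\tag{15}$$

Among those $\theta$ for which the right side is finite, choose a sequence $\theta_i$ such that the pairs $(\theta_i,\int H(\theta_i^{(s)}))$ are dense for the metric of $L_2\times\mathbb R$. The risk vectors of bounded randomized rules at $\theta_1,\dots,\theta_m$ form a convex set. By the separating hyperplane theorem and (14), some bounded rule $\delta_m$ satisfies (15) up to $1/m$ at these points. We may take it nonrandomized.

The $\delta_m$ are bounded in $L_1(P_{\theta_1}\otimes du)$. By Komlós (1967), a bounded sequence in $L_1$ of a finite measure has a sub-sequence whose arithmetic means converge almost everywhere to an integrable limit. Call this limit $\delta_b$. The laws $P_\theta$ are equivalent, so convexity and Fatou's lemma give (15) at every $\theta_i$. If parameters converge in $L_2$, then along a subsequence they and their likelihood ratios converge almost everywhere. A second use of Fatou's lemma gives (15) in general.

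*Step 3: $\kappa\le\kappa_0$ for $p<\infty$.* Let $T=l^2$. For $1\le j\le l$, put

$$J=[j,T-j],\qquad U_j=[j-1,j+1]\cup[T-j-1,T-j+1].$$

Let $q_-$ be the polynomial $\Pi Y$ of the cell $[j-1,j]$, with its derivatives at $j$ rounded to integers. Define $q_+$ in the same way from $[T-j,T-j+1]$, rounding at $T-j$. Let $\tilde\theta$ equal $q_-$ on the left half of $J$ and $q_+$ on the right half. Let $\chi:J\to[0,1]$ be a smooth function that vanishes near the endpoints and equals $1$ off $U_j$, with a fixed shape on $J\cap U_j$. Set

$$\theta^\sharp=\chi\theta+(1-\chi)\tilde\theta,\qquad dY^\sharp=\chi\,dY+(1-\chi)\tilde\theta\,du+\sqrt{1-\chi^2}\,dW'.\tag{16}$$

Given the increments of $Y$ outside $J$, the process $Y^\sharp$ is a white noise observation of $\theta^\sharp$ on $J$ at level $1$. The boundary data of $\theta^\sharp$ are known and lie in a countable set. On $J$, apply the corresponding rule (15).

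By (5) and Taylor's formula, the derivatives of $\theta-\tilde\theta$ of order less than $s$ are bounded on $J\cap U_j$ by $C(1+\|\theta^{(s)}\|_{U_j}+|Z|)$, where $Z$ is standard normal in $\mathbb R^{2s}$. Leibniz's formula gives

$$\mathbb E\int_JH(\theta^{\sharp(s)})\le\int_JH(\theta^{(s)})+C\int_{U_j}H(\theta^{(s)}),\qquad\mathbb E\|\theta^\sharp-\theta\|_J\le C\int_{U_j}H(\theta^{(s)}).$$

Outside $J$, use $\Pi Y$ with a fixed mesh, so small that the integrated bias is at most $\kappa_0\int_{J^c}H(\theta^{(s)})$. Its expected stochastic error is at most $Cl\le C'l^{-1}\int_0^TH(\theta^{(s)})$.

Choose $j$ uniformly at random. Almost every point belongs to at most two of the sets $U_j$. The total risk is therefore at most $(\kappa_0+C/l)\int_0^TH(\theta^{(s)})$.

*Step 4: $\kappa\le\kappa_0$ for $p=\infty$.* Let $T=l^4$ and $\Sigma=\{\theta:|\theta^{(s)}|\le1\}$. With an independent Brownian motion $W''$, the observations $Y_1=Y+\varepsilon W''$ and $Y_2=Y-W''/\varepsilon$ are independent. The noise level of $Y_1$ is $\sigma=\sqrt{1+\varepsilon^2}$.

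Take unit cells. In a fixed countable uniformly dense subset of $\Sigma$, choose $\tilde\theta$ to minimize $\|\tilde\theta-\Pi Y_2\|_\infty$ within $1$. For $\theta\in\Sigma$, the error $\Delta=\|\tilde\theta-\theta\|_\infty$ is at most $2\|\Pi Y_2-\theta\|_\infty+1$. Summing eighth moments over the cells gives $\mathbb E\Delta^8\le C_\varepsilon T$.

Let the smooth cut-off $\chi$ vanish near $0$ and $T$, equal $1$ on $[l^2,T-l^2]$, and satisfy $|\chi^{(i)}|\le Cl^{-2}$ for $1\le i\le s$. Define $\theta^\sharp$ as in (16). If $\Delta\le l$, then by (5) the derivatives of $\theta-\tilde\theta$ of order less than $s$ are at most $Cl$. Hence, for large $l$,

$$|\theta^{\sharp(s)}|\le1+C/l\le\sigma,\qquad\|\theta^\sharp-\theta\|\le2l^3 .$$

Applying (16) to $Y_1/\sigma$ and $\tilde\theta/\sigma$ gives an observation of $\theta^\sharp/\sigma$ at level $1$. Apply (15), multiply by $\sigma$, and truncate pointwise to $[\tilde\theta-l,\tilde\theta+l]$. On $\{\Delta\le l\}$, the conditional risk is at most $\sigma\kappa_0T+2l^3$. The complementary event contributes at most $2T\,\mathbb E[\Delta1\{\Delta>l\}]\le2C_\varepsilon l$. Divide by $T$, and let $l\to\infty$ and then $\varepsilon\to0$. ∎

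**Proof of Theorem 3.2.** The class $\mathcal N_\rho$ is regular, and $A(g)\le(1+\rho)^{s\gamma}A(f)$ on it. The upper bound follows from Theorem 3.1 with $f_0=f$.

For the lower bound, fix $0<k<\kappa$ and $\varepsilon>0$. The function $\Lambda$ defined by $w\Lambda=L\{(f^s/w)^\gamma/A(f)\}^{q/p}$ satisfies $\|w\Lambda\|_p=L$ and $\int(f^s\Lambda)^\gamma=A(f)L^\gamma$. It is continuous and positive on $\{f>0\}$. We can therefore find finitely many non-overlapping compact intervals $J_i\subset\{f>0\}$ and numbers $\Lambda_i>0$ such that

$$\Big\|\sum_iw_i\Lambda_i1_{J_i}\Big\|_p<L,\qquad\sum_i|J_i|(v_i^s\Lambda_i)^\gamma\ge A(f)L^\gamma-\varepsilon,\tag{17}$$

where $w_i=\max_{J_i}w$ and $v_i=\min_{J_i}f$.

By Lemma 3.4, some prior $\nu$ with zero boundary data has ratio greater than $k$ in (14). Bayes risk is concave in the prior, so we may assume that $\nu$ is invariant under $\theta\mapsto-\theta$. Let $\Lambda_0=(T^{-1}\mathbb E_\nu\|\theta^{(s)}\|_p^p)^{1/p}>0$, or $\Lambda_0=1$ if $p=\infty$. By (3), $\mathcal B(\nu)\ge kT\Lambda_0^\gamma$.

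Rescale by (6), with $\sigma=\sqrt{v_i}$ and $\Lambda=\Lambda_i/\Lambda_0$. We obtain a prior $\nu_i$ on some $[0,T_i]$, for which $\Lambda_0$ is replaced by $\Lambda_i$. Its Bayes risk is at least $kT_i(v_i^s\Lambda_i)^\gamma$ at noise level $\sqrt{v_i}$, and hence at every higher level.

Fill $J_i$ with $\lfloor|J_i|/(T_ih)\rfloor$ blocks of length $T_ih$. On the block starting at $x_b$, put $\phi(x)=r_n\theta_b((x-x_b)/h)$, with independent $\theta_b\sim\nu_i$. Put $\phi=0$ elsewhere, and let

$$g=\frac{f+\phi}{1+\int\phi}.$$

Then $\phi\in\mathcal W_s(I)$, the norms $\|\phi^{(s)}\|$ and $\|\phi^{(s)}\|_p$ are bounded, and $\|\phi^{(j)}\|_\infty=O(h^{s-j})$ for $j<s$. By symmetry, $\mathbb E|\int\phi|=O(r_n\sqrt h)$. Also $\|\mathcal D(g-f)\|_p\le\|w\phi^{(s)}\|_p+o(1)$. By (17) and the law of large numbers, this is less than $L$ with probability tending to one; for $p=\infty$ the bound is deterministic. Thus $\mathbb P(g\in\mathcal N_\rho)\to1$ for every sufficiently small $\rho$.

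Observe a Poisson process of intensity $n'(f+\phi)$, with $n'=n+n^{3/4}$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $g$. Apply $\hat f$ to this sample, and let $\hat\phi$ be $\hat f-f$ truncated at $\pm Cr_n$, where $|\phi|\le Cr_n$. Put $\hat\phi=0$ if there are too few points. Since $\|g-f-\phi\|=|\int\phi|$,

$$\mathbb E\|\hat\phi-\phi\|_{\cup J_i}\le\sup_{g\in\mathcal N_\rho}R_n(\hat f,g)+o(r_n).\tag{18}$$

By independence, the left side is at least the sum of the Bayes risks of the blocks. On a block of $J_i$, let $\phi_\theta$ be the perturbation given by an atom $\theta$. Let $Z_\theta$ be its likelihood ratio with respect to the intensity $n'f$. With expectation taken under that intensity, the Bayes risk of the block is

$$r_nh\int_0^{T_i}\mathbb E\min_{a\in\mathbb R}\sum_\theta\nu_i(\theta)Z_\theta|a-\theta(u)|\,du.\tag{19}$$

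Suppose that $x_b\to x$. We have $\log Z_\theta=\sum_X\log\{1+\phi_\theta(X)/f(X)\}-n'\int\phi_\theta$, where

$$\|\phi_\theta/f\|_\infty\to0,\qquad n'\int\frac{\phi_\theta\phi_\vartheta}f\to\frac1{f(x)}\int\theta\vartheta .$$

By the central limit theorem, the finite vector $(Z_\theta)$ converges in law to the vector of white noise likelihood ratios at level $\sqrt{f(x)}\ge\sqrt{v_i}$. The moments $\mathbb EZ_\theta^2=\exp(n'\int\phi_\theta^2/f)$ are bounded, and the minimum in (19) is Lipschitz in $(Z_\theta)$. So the integral in (19) converges to the white noise Bayes risk.

By compactness of $J_i$, (19) is at least $r_nh\{kT_i(v_i^s\Lambda_i)^\gamma-o(1)\}$, uniformly over the blocks. Sum these bounds and use (17) and (18). Then let $\rho\downarrow0$, $k\uparrow\kappa$ and $\varepsilon\downarrow0$. ∎

Let $\mathcal F_{s,p}(L)$ be the class of densities $f\in\mathcal W_s(0,1)$ with $\|f^{(s)}\|_p\le L$.

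**Corollary 3.1** *For every integer $s\ge1$, every $1\le p\le\infty$ and every $L>0$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F_{s,p}(L)}R_n(\hat f,f)\ \sim\sup_{f\in\mathcal F_{s,p}(L)}R_n(f_n^*,f)\ \sim\ \kappa_{s,p}\,L^{1/(2s+1)}n^{-s/(2s+1)}.$$

**Proof.** Take $\mathcal Df=f^{(s)}$. The class is regular. Since $s\gamma q\le1/2$, Jensen's inequality gives $A(f)\le1$, with equality for the uniform density. The neighbourhoods $\mathcal N_\rho$ of the uniform density lie in the class. Apply the two theorems. ∎

## 4 The exact $L_1$ risk of the generalized kernel estimate

A generalized kernel estimate has the form

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK_n(x,X_i).$$

We allow every real measurable $K_n$, with no assumption on its sign, bias or variance. Its best constant is

$$\lambda_s=\sup\Big\{\varphi(0):\ \varphi\in C_c^\infty(\mathbb R),\ \|\varphi\|_2\le\sqrt{2/\pi},\ \|\varphi^{(s)}\|_\infty\le1\Big\},$$

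which is positive and, by (5), finite. Up to normalization, this is the optimal recovery problem used by Donoho (1994) for the uniform loss.

### 4.1 Main result of the section

**Theorem 4.1** *For every integer $s\ge1$ and every $L>0$,*

$$\inf_{K_n}\sup_{f\in\mathcal F_{s,1}(L)}R_n(\hat f_K,f)\sim\lambda_sL^\gamma r_n.\tag{20}$$

*Moreover,*

$$(2s+1)^{\gamma/2}\Big(\frac{2s}{\pi^2(s+1)}\Big)^{s\gamma}\le\kappa_{s,1}<\lambda_s.\tag{21}$$

*Hence no sequence of generalized kernel estimates is asymptotically minimax on $\mathcal F_{s,1}(L)$.*

We start with the usual duality of optimal recovery.

**Lemma 4.1** *For every $k>\lambda_s$ there are compactly supported $K\in L_2$ and $G\in L_1$ such that*

$$\theta-K*\theta=G*\theta^{(s)}\ \text{ for }\theta\in\mathcal W_s(\mathbb R),\qquad\|G\|\le\gamma k,\qquad\sqrt{2/\pi}\,\|K\|_2\le(1-\gamma)k .$$

**Proof.** By scaling and the inequality between geometric and arithmetic means,

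$$|\varphi(0)|\le\lambda_s\big\{(1-\gamma)\sqrt{\pi/2}\,\|\varphi\|_2+\gamma\|\varphi^{(s)}\|_\infty\big\},\qquad\varphi\in C_c^\infty .$$

The Hahn–Banach theorem in $L_2\times C_0$ represents the Dirac mass at $0$ as $K+G^{(s)}$, with the stated bounds for $k=\lambda_s$. The finite measure $G$ is a function, because $G^{(s)}$ is a locally finite measure. Applying (5) on unit intervals shows that $G^{(i)}\in L_2(\{|x|>1\})$ for $i<s$.

Multiply $G$ by $\zeta(\cdot/R)$, where $\zeta\in C_c^\infty$, $0\le\zeta\le1$, and $\zeta=1$ near $0$. By Leibniz's formula, the corresponding new $K$ has compact support, and its $L_2$ norm exceeds the old one by at most $O(1/R)$. ∎

**Proof of Theorem 4.1.** Put $b=L^{-2\gamma}h$, so that $Lb^s=(nb)^{-1/2}=L^\gamma r_n$.

*Upper bound in (20).* Use the kernel of Lemma 4.1 with bandwidth $b$, except on two boundary strips of length $O(b)$. The integrated bias is at most $\gamma kLb^s$. By the Cauchy–Schwarz inequality, the integrated standard deviation is at most $\|K\|_2(nb)^{-1/2}$. The densities are uniformly bounded and $K\in L_2$, so Lindeberg's condition holds uniformly at the scale $r_n$. The mean absolute deviation is therefore $\sqrt{2/\pi}$ times the standard deviation, plus a uniform $o(r_n)$.

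On the strips use $\tilde f_{s,j}$, which is also a generalized kernel estimate. The total risk is at most $\{kL^\gamma+Cj^{-s}L+o(1)\}r_n$. Let $k\downarrow\lambda_s$ and $j\to\infty$.

*Lower bound in (20).* Let $R$ be the maximal risk of $\hat f_K$; we may assume that $R=O(r_n)$. Then $K_n(x,\cdot)$ is integrable for almost every $x$. Put $k_x=K_n(x,\cdot)-\int_0^1K_n(x,t)\,dt$.

Fix $\varphi\in C_c^\infty$ with $\|\varphi^{(s)}\|_\infty\le1$ and $0<\|\varphi\|_2<\sqrt{2/\pi}$. Smooth the sign function to get an odd function $\zeta$, with $|\zeta|\le1$ and bounded derivatives, for which $\mu=\mathbb E\zeta'(Z)>\|\varphi\|_2$ when $Z$ is standard normal. Choose an even $m$ so large that $\eta=L/m$ satisfies

$$\|\varphi\|_2<\mu\sqrt{1-2\eta}.\tag{22}$$

View $[0,1)$ as a circle, and put $\varphi_b=\varphi(\cdot/b)$. Let $z_j=z+(j+\xi_j/2)/m$ for $1\le j\le m$, where $z,\xi_1,\dots,\xi_m$ are independent and uniform on $[0,1)$. Let $\omega$ be the uniform density on $[-b^2,b^2]$. Define $\chi$, and a periodic function $\phi$ with integral zero, by

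$$\chi=(-b)^s\sum_j(-1)^j\varphi_b^{(s)}(\cdot-z_j),\qquad\phi^{(s)}=\eta\sum_j(-1)^j\omega(\cdot-z_j).$$

The $z_j$ are at least $1/(2m)$ apart. For large $n$, we thus have $|\chi|\le1$, and $\phi^{(s-1)}$ has oscillation $\eta$. All derivatives of $\phi$ have integral zero, so $|\phi|\le\eta$. Hence $f=1+\phi\in\mathcal F_{s,1}(L)$.

The pair $(\chi,\phi)$ is stationary, and $\mathbb E\chi(x)=0$. Integration by parts gives

$$\mathbb E\chi(x)\phi(t)=\frac{Lb^s}m\sum_{j,l}(-1)^{j+l}\,\mathbb E(\varphi_b*\omega)(x-t+z_l-z_j)=Lb^s\{\varphi_b(x-t)+O(b)\},\tag{23}$$

uniformly in $x,t$. Indeed, $z_l-z_j$ has a bounded density when $l\ne j$.

Let $n'=\lfloor(1-2\eta)n\rfloor$, let $U_i$ be independent uniform variables, and put

$$S_x=\frac1n\sum_{i\le n'}k_x(U_i),\qquad e(x)=\min_c\mathbb E|S_x-c|.$$

The density $f$ is a mixture in which the uniform density has weight $1-\eta$. With probability tending to one, at least $n'$ observations come from that component. Conditioning on the labels and on the other observations gives $\mathbb E_f|\hat f_K(x)-f(x)|\ge(1-o(1))e(x)$. In particular, $\int e=O(r_n)$. Symmetrization and Khintchine's inequality give

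$$\|k_x\|\le C\sqrt n\,e(x),\qquad\text{so that}\quad b\int\|k_x\|\,dx\to0.\tag{24}$$

On the support of $\chi$, bound the pointwise risk from below by $-\chi$ times the bias. Off the support, use the bound by $e(x)$. Each $x$ lies in the support with probability $O(b)$. Averaging and using (23) and (24), we obtain

$$R\ge Lb^s\Big\{\varphi(0)-\iint k_x(t)\varphi_b(x-t)\,dt\,dx-o(1)\Big\}+(1-o(1))\int e.\tag{25}$$

Let $y(t)=\{\varphi_b(x-t)-\int\varphi_b\}/(\sqrt{n'b}\,\|\varphi\|_2)$. The sum $Z_n=\sum_{i\le n'}y(U_i)$ is asymptotically standard normal, and its law does not depend on $x$. A minimizing $c$ in $e(x)$ satisfies $|c|\le e(x)$. Expanding $\zeta$ in the term $y(U_1)$ gives

$$e(x)\ge\mathbb E[(S_x-c)\zeta(Z_n)]=\frac{n'}n(\mu+o(1))\int k_xy+O(\|y\|_\infty^2\|k_x\|)+o(e(x)).$$

By (24), the middle term is $O(e(x)/(b\sqrt n))=o(e(x))$. Therefore, uniformly in $x$,

$$Lb^s\int k_x(t)\varphi_b(x-t)\,dt\le(1+o(1))\frac{\|\varphi\|_2}{\mu\sqrt{1-2\eta}}\,e(x).$$

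By (22) and (25), $R\ge L^\gamma r_n\{\varphi(0)-o(1)\}$. Taking the supremum over $\varphi$ proves (20).

*Strict inequality in (21).* The idea is that a kernel estimate pays for its bias in full only where the bias is large, and large biases can be detected.

Work at noise level $1$. Let $\lambda_s<k\le2\lambda_s$ and $\hat\theta=K*dY$, with $K$ from Lemma 4.1. Away from the endpoints, the bias $\beta$ of $\hat\theta$ satisfies $\|\beta\|\le\gamma kV(\theta)$. As in Devroye and Penrod (1984), let $\psi(u)=\mathbb E|Z-u|$. Put $\sigma=(1-\gamma)k/\psi(0)$. The function $y\mapsto\sigma\psi(0)+y-\sigma\psi(y/\sigma)$ is concave and strictly increasing on $[0,\infty)$, and vanishes at $0$. Hence, pointwise,

$$\mathbb E|\hat\theta-\theta|\le\sigma\psi(|\beta|/\sigma)\le(1-\gamma)k+|\beta|-c\min(|\beta|,1),\tag{26}$$

where $c>0$ depends only on $s$.

Choose a mesh, depending only on $s$, for which the bias $\tilde\beta$ of $\Pi Y$ satisfies $\|\tilde\beta\|\le\gamma\lambda_sV(\theta)/2$. Choose $D\ge1$ such that

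$$\varepsilon_D:=\sup_u\mathbb E(|\Pi W(u)|-D)_+\le\gamma(1-\gamma)\lambda_s/4 .$$

Let $\check\theta$ be $\hat\theta$ truncated to $[\Pi Y-D,\Pi Y+D]$. Then $|\check\theta-\theta|\le\min(|\hat\theta-\theta|,2D)+(|\Pi Y-\theta|-D)_+$, so

$$\mathbb E|\check\theta-\theta|\le(1-\gamma)k+2D\min(|\beta|,1)+|\tilde\beta|+\varepsilon_D.\tag{27}$$

Use $(1-\tau)\hat\theta+\tau\check\theta$, with $\tau=c/(c+2D)$. The terms in $\min(|\beta|,1)$ of (26) and (27) cancel. Away from the endpoints, the integrated risk is at most

$$(1-\gamma)k_1T+\gamma k_2V(\theta),\qquad k_1=k(1+\tau\gamma/4),\quad k_2=k(1-\tau/2).$$

Near the endpoints, a fine projection adds at most $\varepsilon V(\theta)+C_{\varepsilon,k}$. Take $\varepsilon$ small and $T$ large, and rescale by (6) with noise level $1$ and $\Lambda=k_2/k_1$. In the limit,

$$\kappa_{s,1}\le k_1^{1-\gamma}k_2^\gamma\le k\exp(-\tau\gamma/4).$$

Since $\tau$ does not depend on $k$, we may let $k\downarrow\lambda_s$.

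*Lower bound in (21).* We use the prior of Pinsker (1980). Let $\theta$ be a centred stationary Gaussian process with covariance $(2\pi)^{-1}\int\exp(\mathrm i\xi u)S(\xi)\,d\xi$, where

$$S(\xi)=\{(\Omega/|\xi|)^s-1\}\,1\{\varepsilon\le|\xi|\le\Omega\}.$$

Put $a=s/\{\pi(s+1)\}$, and choose $\Omega$ with $a\gamma\Omega^{2s+1}=\pi/2$. Then $\operatorname{Var}\theta^{(s)}(u)\le\pi/2$, so $\mathbb EH_1(\theta^{(s)}(u))\le1$. Even if $Y$ is observed on the whole line, the posterior law of $\theta(u)$ is normal with variance $(2\pi)^{-1}\int S/(1+S)$. This tends to $a\Omega$ as $\varepsilon\to0$. By (4), $\kappa_{s,1}\ge(2a\Omega/\pi)^{1/2}$, which is the stated bound. ∎

**Example 1** *(Bounded variation).* For $s=1$, the extremal function is a triangle, and $\lambda_1=(3/\pi)^{1/3}$. On the class of densities on $(0,1)$ with $\int|f'|\le L$, the best generalized kernel estimate has maximal risk asymptotic to $(3L/(\pi n))^{1/3}$. The estimator $f_n^*$ does strictly better, without knowing $L$.

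**Example 2** *(Gamma kernel and smoothed histogram).* If $|\varphi''|\le1$, the even part of $\varphi$ is at least $\varphi(0)-x^2/2$. This gives $\lambda_2\le\{15/(8\sqrt2\pi)\}^{2/5}$. By (21), the number $C_0=(8\pi)^{1/5}\kappa_{2,1}$ satisfies

$$1.005<C_0<1.35 .$$

Let $I=(0,M)$ with $M<\infty$. For both values of $a$ in (1), Theorem 3.1 gives

$$n^{2/5}R_n(f_n^*,f)\le C_0B_M(f)+o(1),$$

uniformly on every $\mathcal G_2(Q)$. No sequence of estimators has this property with a smaller constant. To see this, apply Theorem 3.2 at the uniform density and let $L\to\infty$, noting that $B(g)\le(1+\rho)^{2/5}A(f)(L+\|\mathcal Df\|)^{1/5}$ on $\mathcal N_\rho$.

Thus $C_0$ is the optimal replacement for the upper constant $1.376\ldots$ of Bouezmarni, Mesfioui and Rolin. Uniformity is essential in this statement: at a fixed $f\in C^2[0,M]$, taking $f_0=f$ in (10) gives a risk of $o(n^{-2/5})$.

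### 4.2 Formulas of the minimax risk for some classes

Table 1 lists the limit in Theorem 3.2 for $s=2$, under the assumptions of that theorem. The constraint is placed on $\phi=g-f$.

| Class | Constraint | Limit of $n^{2/5}\times$ local minimax risk |
|---|---|---|
| Standard kernel | $\int\lvert\phi''\rvert\le L$ | $\kappa_{2,1}\big(\int\sqrt f\big)^{4/5}L^{1/5}$ |
| Gamma kernel, smoothed histogram | $\int\lvert a\phi'+x\phi''/2\rvert\le L$ | $C_0\big(\int\sqrt{f/(2\sqrt{\pi x})}\big)^{4/5}L^{1/5}$ |
| Sobolev ellipsoid | $\int(\phi'')^2\le L^2$ | $\kappa_{2,2}\big(\int f^{4/9}\big)^{9/10}L^{1/5}$ |
| Hölder ball | $\lvert\phi''\rvert\le L$ | $\kappa_{2,\infty}\big(\int f^{2/5}\big)L^{1/5}$ |

Table 1: Exact local minimax risks in $L_1$.

## 5 Conclusion

For univariate Sobolev and Hölder balls of integer order, the normalized minimax $L_1$ risk converges, and one estimator attains every limit. The local limits show that the functionals found in the analysis of standard and asymmetric kernels describe the estimation problem itself. Unlike the situation in Pinsker's theorem, linear estimators miss the constant on the classes $\mathcal F_{s,1}(L)$.

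The constant $\kappa_{s,p}$ is characterized from above by (4) and from below by (14), but we have no closed form for it. The estimator $f_n^*$ is a theoretical construction, and it need not integrate to one. Fractional smoothness, higher dimensions, and the best generalized kernel estimate for $p>1$ are not treated here.

## References

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). *Minimax properties of Dirichlet kernel density estimators.* J. Multivariate Anal., **195**, 105158.

Bertin, K. and Klutchnikoff, N. (2011). *Minimax properties of beta kernel estimators.* J. Statist. Plann. Inference, **141**, 2287-2297.

Birgé, L. (1986). *On estimating a density using Hellinger distance and some other strange facts.* Probab. Theory Related Fields, **71**, 271-291.

Bouezmarni, T., Mesfioui, M. and Rolin, J. M. (2003). *$L_1$ rate of convergence of asymmetric kernel density estimators and smoothed histograms.* Technical Report 0339, IAP Statistics Network.

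Bretagnolle, J. and Huber, C. (1979). *Estimation des densités: risque minimax.* Z. Wahrsch. Verw. Gebiete, **47**, 119-137.

Chen, S. X. (2000). *Probability density function estimation using gamma kernels.* Ann. Inst. Statist. Math., **52**, 471-480.

Dal Maso, G. and Modica, L. (1986). *Nonlinear stochastic homogenization and ergodic theory.* J. Reine Angew. Math., **368**, 28-42.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Devroye, L. and Penrod, C. S. (1984). *Distribution-free lower bounds in density estimation.* Ann. Statist., **12**, 1250-1262.

Donoho, D. L. (1994). *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery.* Probab. Theory Related Fields, **99**, 145-170.

Donoho, D. L. and Johnstone, I. M. (1998). *Minimax estimation via wavelet shrinkage.* Ann. Statist., **26**, 879-921.

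Efroimovich, S. Yu. (1985). *Nonparametric estimation of a density of unknown smoothness.* Theory Probab. Appl., **30**, 557-568.

Efroimovich, S. Yu. and Pinsker, M. S. (1982). *Estimation of square-integrable probability density of a random variable.* Problems Inform. Transmission, **18**, 175-189.

Gawronski, W. and Stadtmüller, U. (1980). *On density estimation by means of Poisson's distribution.* Scand. J. Statist., **7**, 90-94.

Golubev, G. K. (1991). *LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks.* Theory Probab. Appl., **36**, 152-157.

Guerre, E. and Tsybakov, A. B. (1998). *Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$.* Probab. Theory Related Fields, **112**, 33-51.

Hall, P. and Wand, M. P. (1988). *Minimizing $L_1$ distance in nonparametric density estimation.* J. Multivariate Anal., **26**, 59-88.

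Komlós, J. (1967). *A generalization of a problem of Steinhaus.* Acta Math. Acad. Sci. Hungar., **18**, 217-229.

Korostelev, A. and Nussbaum, M. (1999). *The asymptotic minimax constant for sup-norm loss in nonparametric density estimation.* Bernoulli, **5**, 1099-1118.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Related Fields, **113**, 221-253.

Ouimet, F. (2026). *Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target.* arXiv:2602.10103.

Pinsker, M. S. (1980). *Optimal filtering of square-integrable signals in Gaussian noise.* Problems Inform. Transmission, **16**, 120-133.

Yatracos, Y. G. (1985). *Rates of convergence of minimum distance estimators and Kolmogorov's entropy.* Ann. Statist., **13**, 768-774.

Zador, P. L. (1982). *Asymptotic quantization error of continuous signals and the quantization dimension.* IEEE Trans. Inform. Theory, **28**, 139-149.

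Zhang, C.-H. (2005). *General empirical Bayes wavelet methods and exactly adaptive minimax estimation.* Ann. Statist., **33**, 54-100.
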